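# How Simply Can the Limits of One-Run Auditing Be Proved?

Claude

*Autonomous unpublished manuscript*

## Abstract

One-run auditing estimates an algorithm's privacy level from many guesses about the input of a single execution. Keinan, Shenfeld and Ligett show that it recovers the true level in the limit exactly when the number of nearly maximally exposed elements tends to infinity. Their proof relies on the validity theorem of Steinke, Nasr and Jagielski and on a chain of asymptotic reductions. We give a short proof that needs neither. We assign each guesser a cost: its shortfall in expected accuracy plus the reciprocal of its number of guesses. Expanding a square shows that the cost controls the error of the audit, and a counting inequality shows when the cost can be small. The proof covers arbitrary output spaces and all privacy levels in $[0,\infty]$, and it produces an explicit tight guesser.

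## 1 Introduction

A differential privacy (DP) guarantee [3] limits what an output can reveal about any one input. A privacy audit tests the guarantee by trying to infer inputs from outputs. In *one-run auditing* (ORA) [9], the auditor randomizes many inputs, executes the algorithm once, and converts its correct guesses into a lower bound on the privacy level.

Keinan, Shenfeld and Ligett [7] determine how good this bound can be. They first compute the best expected accuracy of a guesser. They then prove that the bound can converge to the true level if and only if the output exposes a diverging number of elements almost as much as that level permits [7, Theorem 5.3].

The first step is a short application of Bayes' rule. The second faces two difficulties. All guesses concern the same run, so their successes are dependent, and a high expected accuracy need not be a typical accuracy. Also, the guesser must make enough guesses for the statistical correction to vanish, but few enough for them to be nearly optimal. We handle both difficulties with one quantity.

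### 1.1 Our Contributions

In Section 4 we define the *cost* of a guesser and prove two inequalities about it. In Section 5 we deduce the tightness characterization with no additional hypothesis (Theorem 5.2). The table shows what is replaced.

| Task | Proof in [7] | Proof here |
|---|---|---|
| Show that the accuracy concentrates | Binomial domination, proved by induction in [9]; then validity, asymptotic validity and a sandwich lemma (A.7, A.9, A.14, A.16) | Expand a square (Lemma 4.2) |
| Relate accuracy to the number of exposed elements | The optimal efficacy theorem, a reduction to guessers committed to $k(n)$ guesses, and a suitable choice of $k(n)$ | Count, for one fixed output (Lemma 4.4) |
| Relate accuracy to the reported bound | Hoeffding's inequality and its asymptotic consequences (A.10–A.12, A.15) | Chebyshev's inequality (Lemma 3.2) |

The simplification lies mainly in the first two rows. The third task is routine in either proof. Our argument also gives an error bound for each finite $n$.

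To cover all four characterization theorems of [7], we include the optimal efficacy with and without abstentions (Theorem 5.1) and the tightness condition without abstentions (Theorem 5.3). The last of these follows from the cost in a paragraph. Our proof of Theorem 5.1 is essentially the Bayes computation of [7], and we claim no novelty for it. It is not used in the other proofs.

Complete proofs are in Appendices A–C. They invoke no result from the privacy literature.

### 1.2 Related Work

The characterization theorems and their framework are due to Keinan et al. [7], whose proof is the only earlier one we know. The posterior bound (2) below is standard. Steinke et al. [9], following Jung et al. [6], apply a version of it to one bit after another to prove that ORA has its stated confidence level. We do not reprove that guarantee, since tightness turns out not to require it.

Moment arguments are familiar in the study of generalization. Dwork et al. [4] bound the moments of empirical averages conditioned on a private output. Harutyunyan et al. [5] show that information about pairs of examples controls the squared generalization gap, while information about single examples does not. Lemma 4.2 applies the same idea, with the moment centered at the largest accuracy that privacy allows.

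Other work improves the audit itself, through $f$-DP [8, 10], Gaussian approximation of scores [1], or canaries designed to reduce interference [2]. We study the original pure-DP audit.

## 2 Preliminaries

Let $M:X^*\to\mathcal O$ be a randomized algorithm with a measurable output space. Its privacy level $\varepsilon=\varepsilon(M)$ is the least number $\varepsilon\ge 0$ such that
$$\Pr[M(D)\in B]\le e^{\varepsilon}\Pr[M(D')\in B]$$
for all measurable $B$ and all datasets $D,D'$ of equal length that differ in at most one entry. If there is no such number, $\varepsilon=\infty$. Let $p(x)=e^x/(1+e^x)$, with $p(\infty)=1$, and put
$$q:=p(\varepsilon)\in[\tfrac12,1].$$

**The audit.** A *pair vector* $Z\in X^{2n}$ lists two candidates for each of $n$ entries. A uniform vector $S\in\{-1,1\}^n$ selects one candidate from each pair. Running $M$ on the selected dataset gives the output $O=M_Z(S)$.

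A *guesser* maps $O$ to a vector $T\in\{-1,0,1\}^n$, where $0$ denotes abstention. Write
$$I=\{i:T_i\ne0\},\qquad R=|I|,\qquad V=|\{i:T_i=S_i\}|,\qquad A=V/R.$$
As in [7], guessers make at least one guess. Randomized guessers are covered by appending their independent coins to $O$, which changes neither the privacy level nor the posterior of $S$. For $\beta\in(0,1)$ the auditor reports $\varepsilon'_\beta(V,R)$, where
$$\varepsilon'_\beta(v,r):=\sup\{x\ge0:\Pr[\mathrm{Bin}(r,p(x))\ge v]\le\beta\},\qquad \sup\emptyset:=0.$$

**The posterior.** Let $P_s$ be the law of $M_Z(s)$, and let $\nu=2^{-n}\sum_sP_s$ be the law of $O$. Then
$$\mu_o(s):=\Pr[S=s\mid O=o]=2^{-n}\frac{dP_s}{d\nu}(o).$$
Statements about conditional probabilities are understood to hold almost surely.

The *distributional privacy loss* $\ell_i(o)=\ell_{M,Z,i}(o)$ is the log-likelihood ratio of $o$ under $S_i=-1$ against $S_i=1$. Since $S_i$ is uniform, it equals the posterior log-odds. The *confidence* in element $i$ is therefore
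$$c_i:=\max_{b=\pm1}\Pr[S_i=b\mid O]=p(|\ell_i(O)|).\tag{1}$$

If $\varepsilon<\infty$ and $s,s'$ differ only in coordinate $i$, then $P_s\le e^\varepsilon P_{s'}$. Hence $\mu_o(s)\le e^\varepsilon\mu_o(s')$, that is, $\mu_o(s)\le q\,(\mu_o(s)+\mu_o(s'))$. Writing $S_{-i}$ for the other coordinates, we obtain
$$\Pr[S_i=b\mid O,S_{-i}]\le q\qquad(b=\pm1).\tag{2}$$
This is trivially true for $\varepsilon=\infty$ as well. Averaging over $S_{-i}$ given $O$ yields $c_i\le q$. Inequality (2) is our only use of privacy.

## 3 Problem Setting

Fix $M$ and pair vectors $(Z_n)_{n\in\mathbb N}$. All limits are as $n\to\infty$, and we usually omit the index $n$.

**Definition 3.1 (Efficacy and Asymptotic Tightness [7]).** The *efficacy* of a guesser is $\mathbb E[A]$. A sequence of guessers is *tight* if $R\xrightarrow{P}\infty$ and $\varepsilon'_\beta(V,R)\xrightarrow{P}\varepsilon$ for every $\beta\in(0,1)$. ORA is *asymptotically tight* for $M$ and $(Z_n)$ if a tight sequence exists.

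The function $p$ is a homeomorphism from $[0,\infty]$ to $[\frac12,1]$. Thus $\varepsilon'_\beta\xrightarrow{P}\varepsilon$ is equivalent to $p(\varepsilon'_\beta)\xrightarrow{P}q$, even when $\varepsilon=\infty$. On this scale, the reported bound is close to the accuracy truncated at $\frac12$.

**Lemma 3.2 (Bounds and Accuracy).** Let $\beta\in(0,1)$ and $\kappa=(\beta(1-\beta))^{-1/2}$. For all integers $r\ge1$ and $0\le v\le r$,
$$\bigl|p(\varepsilon'_\beta(v,r))-\max\{v/r,\tfrac12\}\bigr|\le\kappa/\sqrt r.$$

## 4 The Cost

An audit can be loose because its guesses are inaccurate or because they are too few. We charge for both.

**Definition 4.1 (Cost).** For $i\in I$, let $a_i=\Pr[S_i=T_i\mid O]$. The *cost* of the guesser is
$$C:=q-\mathbb E[A\mid O]+\frac1R=\frac{1+\sum_{i\in I}(q-a_i)}{R}.$$

The cost is a function of $O$. Since $0\le a_i\le c_i\le q$, we have $1/R\le C\le2$. Although the cost involves only the success probabilities of individual guesses, it bounds the fluctuations of their average.

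**Lemma 4.2 (Cost and Squared Error).** Every guesser satisfies $\mathbb E[(A-q)^2\mid O]\le C$.

The reason is that, by (2), a guess succeeds with probability at most $q$ even when another guess is known to have succeeded. This bounds every cross term in $V^2$. With Lemma 3.2, tightness then reduces to the convergence of one numerical sequence.

**Lemma 4.3 (Cost and Tightness).** A sequence of guessers is tight if and only if $\mathbb E[C]\to0$.

It remains to see how small the cost can be. Let $G^\circ$ be the guesser that, on each output, chooses a nonzero vector $T$ of least cost, breaking ties in a fixed order. Denote its cost by $C^\circ$. Explicitly, sort the confidences as $c_{(1)}\ge\dots\ge c_{(n)}$. Then $G^\circ$ guesses the likelier value of each of the top $k$ elements, where $k$ maximizes
$$\frac{c_{(1)}+\dots+c_{(k)}-1}{k}.$$
This rule uses the confidences alone. It does not need $\varepsilon$ or $\beta$.

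For $\eta>0$, let $N_\eta:=|\{i:c_i\ge q-\eta\}|$ count the nearly maximally exposed elements. We set $1/0=\infty$.

**Lemma 4.4 (Cost and Exposed Elements).** For every guesser and every $\eta>0$,
$$C\ge\min\{\eta,\,1/N_\eta\}\qquad\text{and}\qquad C^\circ\le\eta+1/N_\eta.$$

## 5 Efficacy and Asymptotic Tightness of ORA

### 5.1 Efficacy

Let $E^*_k$ be the best efficacy among guessers that always make at least $k$ guesses. The case $k=n$ is auditing without abstentions. Let $\varepsilon_D=\operatorname{ess\,sup}\max_i|\ell_i(O)|$ be the distributional privacy level.

**Theorem 5.1 (Optimal Efficacy; [7, Theorems 5.1 and 5.2]).** For all $M$, $Z$ and $k\in[n]$,
$$E_k^*=\mathbb E\Bigl[\frac1k\sum_{j=1}^kc_{(j)}\Bigr]\le\mathbb E[c_{(1)}]\le p(\varepsilon_D)\le p(\varepsilon(M_Z)).$$

By (1), the two expectations are the quantities called $\varepsilon^k_{\text{AE-AC}}(M_Z,U^n)$ and $\varepsilon_{\text{AC}}(M_Z,U^n)$ in [7]. The three inequalities are that paper's three gaps.

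### 5.2 Asymptotic Tightness

Lemma 4.3 says that tightness means vanishing cost. Lemma 4.4 says that the cost can vanish exactly when many elements are exposed. Together they give the main theorem.

**Theorem 5.2 (Condition for Asymptotic Tightness; [7, Theorem 5.3]).** For every $M$ and $(Z_n)$, the following are equivalent.

- **(a)** ORA is asymptotically tight for $M$ and $(Z_n)$.
- **(b)** For every $\varepsilon'<\varepsilon(M)$, we have $\bigl|\{i\in[n]:|\ell_{M,Z_n,i}(O)|\ge\varepsilon'\}\bigr|\xrightarrow{P}\infty$.
- **(c)** The guessers $G^\circ$ form a tight sequence.

The equivalence of (a) and (b) is the theorem of [7]. Statement (c) is a by-product of our proof. So is the following bound for $G^\circ$, which combines (3) and (4) below and holds for all $n$, $\eta>0$ and $K\ge1$:
$$\mathbb E\bigl|p(\varepsilon'_\beta(V,R))-q\bigr|\le(1+\kappa)\sqrt{\eta+1/K+2\Pr[N_\eta<K]}.$$

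Lemma 4.3 also settles the case of guessers $G_n$ that never abstain. Following [7], say that $G_n\circ M_{Z_n}$ *approaches local randomized response* at level $\varepsilon$ if, for all $\eta>0$ and $\rho<1$, the fraction of indices $i$ satisfying
$$\Pr_{S_{-i}}\bigl[\Pr[T_i=S_i\mid S_{-i}]\ge q-\eta\bigr]\ge\rho$$
tends to $1$.

**Theorem 5.3 (Tightness Without Abstentions; [7, Theorem C.10]).** A sequence of possibly randomized guessers $G_n$ that never abstain is tight if and only if $G_n\circ M_{Z_n}$ approaches local randomized response at level $\varepsilon$.

## 6 Conclusions

The tightness characterization follows from two inequalities, each about a single output at a fixed input size. One controls the dependence between guesses by examining only pairs. The other compares the least cost with the number of exposed elements. Minimizing the cost selects the number of guesses, so no slowly growing schedule has to be constructed.

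## Appendix A: Problem Setting

**Proof of Lemma 3.2 (Bounds and Accuracy).** Let $h=\kappa/\sqrt r$. For every $u\in[0,1]$, Chebyshev's inequality gives
$$\Pr\bigl[|\mathrm{Bin}(r,u)/r-u|\ge h\bigr]\le\frac1{rh^2}=\beta(1-\beta)<\min\{\beta,1-\beta\}.$$
So the condition $\Pr[\mathrm{Bin}(r,u)\ge v]\le\beta$ holds when $u\le v/r-h$ and fails when $u\ge v/r+h$. By definition, $p(\varepsilon'_\beta(v,r))$ is the supremum of the $u\in[\frac12,1)$ satisfying this condition, or $\frac12$ if there are none. It therefore lies between $\max\{v/r-h,\frac12\}$ and $\max\{v/r+h,\frac12\}$. ∎

## Appendix B: The Cost

**Proof of Lemma 4.2 (Cost and Squared Error).** Condition on $O$, which fixes $T$, $I$ and $R$. Let $Y_i=\mathbf 1\{S_i=T_i\}$ and $a=\mathbb E[A\mid O]=\frac1R\sum_{j\in I}a_j$.

For distinct $i,j\in I$, the variable $Y_j$ is determined by $(O,S_{-i})$, so (2) gives $\mathbb E[Y_iY_j\mid O]\le qa_j$. Each of the $R$ diagonal terms of $V^2=\sum_{i,j\in I}Y_iY_j$ is at most $1$. Hence $\mathbb E[V^2\mid O]\le R+qR^2a$, and
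$$\mathbb E[(A-q)^2\mid O]\le\Bigl(\frac1R+qa\Bigr)-2qa+q^2=\frac1R+q(q-a)\le C,$$
where the last step uses $a\le q\le1$. ∎

**Proof of Lemma 4.3 (Cost and Tightness).** ($\Leftarrow$) Since $q\ge\frac12$, we have $|\max\{A,\frac12\}-q|\le|A-q|$. Thus every guesser satisfies
$$\mathbb E\bigl|p(\varepsilon'_\beta(V,R))-q\bigr|\le\mathbb E|A-q|+\kappa\,\mathbb E[R^{-1/2}]\le(1+\kappa)\sqrt{\mathbb E[C]}.\tag{3}$$
The first step is Lemma 3.2. The second is Cauchy–Schwarz, with Lemma 4.2 and $1/R\le C$. If $\mathbb E[C]\to0$, then (3) gives $p(\varepsilon'_\beta)\xrightarrow{P}q$ for every $\beta$, and $1/R\le C$ gives $R\xrightarrow{P}\infty$.

($\Rightarrow$) Tightness gives $\mathbb E[1/R]\to0$ and, by Lemma 3.2, $\max\{A,\frac12\}\xrightarrow{P}q$. If $q>\frac12$, this forces $A\xrightarrow{P}q$, so $\mathbb E[A]\to q$ by boundedness. If $q=\frac12$, then $c_i\le\frac12$ forces every $a_i=\frac12$, so $\mathbb E[A]=q$. In both cases $\mathbb E[C]=q-\mathbb E[A]+\mathbb E[1/R]\to0$. ∎

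**Proof of Lemma 4.4 (Cost and Exposed Elements).** Let $m=\min\{\eta,1/N_\eta\}$. At most $N_\eta$ guessed indices have $c_i\ge q-\eta$. Every other guessed index has $q-a_i>\eta\ge m$. Since $mN_\eta\le1$ and all terms $q-a_i$ are nonnegative,
$$mR\le mN_\eta+\sum_{i\in I}(q-a_i)\le RC.$$
This proves the first inequality.

The second is trivial if $N_\eta=0$. Otherwise, guess the likelier value of exactly those $N_\eta$ elements with $c_i\ge q-\eta$. This costs at most $\eta+1/N_\eta$, and $G^\circ$ costs no more. ∎

## Appendix C: Efficacy and Asymptotic Tightness of ORA

### C.1 Efficacy

**Proof of Theorem 5.1.** If $R\ge k$, then
$$\mathbb E[A\mid O]=\frac1R\sum_{i\in I}a_i\le\frac1R\sum_{j=1}^Rc_{(j)}\le\frac1k\sum_{j=1}^kc_{(j)}.$$
Guessing the likelier values of exactly $k$ elements of highest confidence gives equality. Taking expectations proves the formula for $E_k^*$.

The average of the top $k$ confidences is at most $c_{(1)}$, and $c_{(1)}\le p(\varepsilon_D)$ by (1). Finally, (2) applied to the algorithm $M_Z$ gives $p(|\ell_i(O)|)=c_i\le p(\varepsilon(M_Z))$ for every $i$. Hence $\varepsilon_D\le\varepsilon(M_Z)$. ∎

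### C.2 Asymptotic Tightness With Abstentions

**Proof of Theorem 5.2.** Substitute $\eta=q-p(\varepsilon')$. By (1), condition (b) says that $N_\eta\xrightarrow{P}\infty$ for every $\eta\in(0,q)$.

(a) $\Rightarrow$ (b). A tight sequence has $\mathbb E[C]\to0$ by Lemma 4.3. For fixed $\eta$ and $K\ge1$, Lemma 4.4 and Markov's inequality give
$$\Pr[N_\eta\le K]\le\Pr\bigl[C\ge\min\{\eta,1/K\}\bigr]\le\frac{\mathbb E[C]}{\min\{\eta,1/K\}}\to0.$$

(b) $\Rightarrow$ (c). Lemma 4.4 and $C^\circ\le2$ give
$$\mathbb E[C^\circ]\le\eta+1/K+2\Pr[N_\eta<K].\tag{4}$$
Let $n\to\infty$, and then let $\eta\to0$ and $K\to\infty$. We obtain $\mathbb E[C^\circ]\to0$, so the guessers $G^\circ$ are tight by Lemma 4.3.

(c) $\Rightarrow$ (a) holds by definition. ∎

### C.3 Asymptotic Tightness Without Abstentions

**Proof of Theorem 5.3.** Let $J$ be an independent uniform index in $[n]$, and put
$$W=q-\Pr[T_J=S_J\mid J,S_{-J}].$$
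Then $W\in[0,1]$ by (2), and $\mathbb E[C]=\mathbb E[W]+1/n$. By Lemma 4.3, the guessers are tight if and only if $\mathbb E[W]\to0$.

Variables with values in $[0,1]$ tend to $0$ in mean exactly when they do so in probability. Applying this fact twice,
$$\mathbb E[W]\to0\iff\forall\eta>0:\ \Pr[W>\eta]\to0\iff\forall\eta>0:\ \Pr[W>\eta\mid J]\xrightarrow{P}0.$$
The last statement is the definition of approaching local randomized response. ∎
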